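# Classification with tilted potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A potential rule computes one number for each class, from the training points of that class alone, and assigns an object to the class with the larger number. We show that, for two classes, such a rule can be minimax optimal even when the class densities are too rough to be estimated. The potential is obtained by tilting the data in a window exponentially until their moments reach a standard position. Its bias may be large, but it is nearly the same for both classes. If the posterior probability has known Hölder smoothness $\beta$, and the marginal density is bounded and satisfies a lower mass condition on an unknown support, the diagonal of the resulting pot-pot plot attains the fast rates of Audibert and Tsybakov. In the same model without a margin condition, we determine up to constants the risks that potential rules can reach simultaneously over a bounded range of $\beta$, when the classes share only a random number. Worst-case excess risk $\rho$ under a linear logistic model forces worst-case excess risk of order $\rho+(n\rho)^{-\beta/(\beta+d)}$ under smoothness $\beta$, and this bound is attained. Finally, for additive log-odds of smoothness $\beta\ge1$ and potentials bounded above and below on a cube, a potential rule attains the one-dimensional rate.

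**Key words:** Potential functions, pot-pot plot, exponential tilting, density ratio, minimax rates, bandwidth choice, adaptation.

**Mathematics Subject Classification:** 62H30, 62G07, 62C20

## 1 Introduction

In supervised classification an object with $d$ attributes has to be assigned to a class on the basis of $n$ labeled observations. Suppose there are two classes, with prior probabilities $p_j$ and densities $f_j$. The *Bayes rule* selects the class whose *potential* $\phi_j=p_jf_j$ is larger at the given point. The simplest way to imitate it is to estimate each potential from its own training class and to compare the two values.

Pokotylo and Mosler (2016) observe that the bias of kernel estimates can spoil this comparison. They display the two estimates in a *pot-pot plot*, replace its diagonal by a trained separator, and select the bandwidths by the classification error. Their theory concerns consistency. It does not tell how much accuracy is lost by reducing each class to one number, or whether the jointly trained parts of the procedure are needed.

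There is reason to expect a loss. The Bayes rule depends only on the ratio $\phi_1/\phi_2$, which can be smooth while both densities are very irregular. Classical rates for rules built from density estimates rest on the smoothness of the densities (Marron, 1983; Hall and Kang, 2005). Methods that pool the classes need only the smoothness of the ratio. Audibert and Tsybakov (2007) obtain minimax rates by local polynomial regression on the labels. Holzmann and Meister (2026) estimate the ratio directly, in a model where the individual densities cannot be estimated uniformly consistently. The usual advice is therefore to avoid separate estimates; see Sugiyama et al. (2012). Goldberg (2006) studies separately computed scores in learning theory, and Long et al. (2007) construct a problem on which they fail.

In this paper we show that, in the standard nonparametric model, separate estimation costs nothing in rate if the smoothness is known. We also find its exact cost if the smoothness is unknown. The idea is to make the bias of the two potentials equal rather than small. Our estimator is equivariant: if a class is reweighted by the exponential of a polynomial, its potential is multiplied by the same function. Locally, two classes with a smooth ratio differ almost exactly by such a factor.

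The main results are these:

- For a $\beta$-smooth posterior probability and a bounded marginal density with a lower mass bound, the ratio of two tilted potentials estimates the truncated log-odds at the rate $n^{-\beta/(2\beta+d)}$. With margin exponent $\alpha$, the diagonal of the plot has excess risk $O(n^{-\beta(1+\alpha)/(2\beta+d)})$. The densities need not be continuous, and the support is unknown.
- Without a margin condition, a one-parameter family of randomized rules is optimal among all potential rules, up to constants and simultaneously for all $\beta$ in a bounded range. No potential rule is rate optimal for two values of $\beta$, whereas tuning one bandwidth on both classes restores adaptivity.
- Every density estimator that is rate optimal for $\beta$-smooth densities yields worst-case excess risk at least of order $n^{-\beta/(2\beta+d)}$, even when the log-odds are linear. Tilted potentials then attain $n^{-1/2}$.
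- For additive log-odds with $\beta\ge1$ and potentials bounded above and below on a cube, a potential rule attains $n^{-\beta/(2\beta+1)}$ in every fixed dimension.

Section 2 introduces potential rules and the model. The tilted potential is constructed in Section 3, and its rates are derived in Section 4. Section 5 deals with unknown smoothness, and Section 6 with additive log-odds. Section 7 gives a summary and names open questions.

## 2 Classification by class-wise potentials

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{1,2\}$. The training class $\mathbf X_j$ consists of the points with label $j$. Write
$$\mu=\phi_1+\phi_2,\qquad \eta(x)=P(Y=1\mid X=x),\qquad g=\log\frac{\eta}{1-\eta}.$$

A *potential rule* assigns $x$ to class 1 if
$$T_1(x,\mathbf X_1,\omega)\ge T_2(x,\mathbf X_2,\omega),\tag{2.1}$$
and to class 2 otherwise. Here $T_1,T_2$ are arbitrary measurable real functions, which may depend on $n$, and $\omega$ is a random element independent of the data. Maximum density and maximum depth rules are examples, as long as each class is treated by itself. A fixed increasing separator on the plot can be absorbed in $T_2$. A bandwidth or separator trained on both classes is not allowed in (2.1).

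The *excess risk* of a rule is its expected error probability minus the Bayes risk. It equals
$$E\big[\,|2\eta(X)-1|\;\mathbf 1\{\text{the rule differs from the Bayes rule at }X\}\big].\tag{2.2}$$

Fix an integer $k\ge1$ and constants $H\ge1$, $b\ge2$ and $0<a\le d^{-d/2}/2$. For $0<\beta\le k+1$, let $\mathcal P_\beta$ be the set of distributions with the following properties.

- **(D)** $X$ has a density $\mu\le b$, and $P(|X-x|\le r)\ge ar^d$ for all $x$ in the support of $X$ and all $0<r\le1$.
- **(S)** The function $\eta:\mathbb R^d\to[0,1]$ has continuous derivatives of order $\lceil\beta\rceil-1$. Its Taylor polynomial $\eta_x$ of that order satisfies $|\eta(x')-\eta_x(x')|\le H|x'-x|^\beta$ for all $x,x'$.

Let $\mathcal P_\infty$ consist of the distributions that lie in all these $\mathcal P_\beta$ and whose log-odds $g$ are an affine function of the first attribute. We also use the margin condition

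- **(M)** $P(0<|2\eta(X)-1|\le t)\le C_0t^\alpha$ for all $t>0$.

For $\alpha=0$ and $C_0=1$ it is void. The strong density assumption of Audibert and Tsybakov (2007) implies (D). Their Theorem 3.5 states that, for $0<\alpha\beta\le d$ and suitable model constants, every classifier has worst-case excess risk at least of order $n^{-\beta(1+\alpha)/(2\beta+d)}$. For the case without a margin condition see Yang (1999).

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,k,\beta$ and the constants of the model.

To see the difficulty, take a nonnegative, compactly supported kernel with bandwidth $h$, and let $\beta\ge2$. The expected kernel potentials $\bar\phi_j$ satisfy
$$\frac{\bar\phi_1(x)}{\bar\phi_1(x)+\bar\phi_2(x)}=\eta(x)+h\,\nabla\eta(x)^T\bar u+O(h^2),$$
where $x+h\bar u$ is the kernel-weighted centroid of $\mu$. Under (D) the vector $\bar u$ need not be small. Local polynomial regression removes this term by using the design of the pooled sample (Fan, 1992). A single class does not have that information.

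## 3 Tilted potentials

Let $U$ be the closed unit ball. Let $\Pi$ be the space of polynomials of degree at most $k$, with norm $\|\theta\|=\sup_U|\theta|$. At a point $x$ and bandwidth $h$, class $j$ defines a measure on $U$,
$$\hat\nu_j=\frac1{nh^d}\sum_{i:\,Y_i=j,\ |X_i-x|\le h}\delta_{(X_i-x)/h}.$$
We look for a map $\Theta$ from measures to $\Pi$ that is *tilt equivariant*:
$$\Theta(e^{\pi}\nu)=\Theta(\nu)+\pi\qquad\text{for all }\pi\in\Pi.\tag{3.1}$$

**Known support.** Let $S\subset U$ be the part of the rescaled window that lies in the support of $X$. Put
$$\Theta_S(\nu)=\operatorname*{arg\,min}_{\theta\in\Pi}F_\nu(\theta),\qquad F_\nu(\theta)=\int e^{-\theta}\,d\nu+\int_S\theta(u)\,du,\tag{3.2}$$
whenever there is a unique minimizer. This is a convex problem. Its solution makes the moments of $e^{-\theta}\nu$ up to degree $k$ equal to those of Lebesgue measure on $S$. Since $F_{e^\pi\nu}(\theta+\pi)=F_\nu(\theta)+\int_S\pi$, property (3.1) holds. With constant polynomials and $S=U$, the value $\exp\Theta_S(\hat\nu_j)$ is the ordinary kernel potential with a uniform kernel.

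**Unknown support.** Here we average over all tilts that make the measure well spread. Let $Q(u)$ be the vector of monomials of degree at most $k+2$, and put $M(\theta,\nu)=\int QQ^Te^{-\theta}d\nu$. For a small $\lambda>0$ define
$$w(M)=\max\big\{0,\ \min\big(\lambda_{\min}(M)-\lambda,\ \lambda^{-1}-\lambda_{\max}(M)\big)\big\},$$
$$\Theta(\nu)=\frac{\int_\Pi\theta\,w(M(\theta,\nu))\,d\theta}{\int_\Pi w(M(\theta,\nu))\,d\theta},\tag{3.3}$$
whenever the integrals converge absolutely and the denominator is positive. As $M(\theta+\pi,e^\pi\nu)=M(\theta,\nu)$, property (3.1) follows from the translation invariance of Lebesgue measure on $\Pi$.

The criterion (3.2) has been used for other purposes. It is the dual of an $I$-projection (Csiszár, 1975). Up to the intercept, it is a local form of the interaction screening loss, with which Vuffray et al. (2016) and Shah et al. (2021) fit correctly specified exponential families. Local likelihood (Loader, 1996; Hjort and Jones, 1996) instead matches the moments of $\nu$ with those of $e^{\theta}du$, and it does not satisfy (3.1). The average (3.3) is formed in the manner of Pitman's location estimator. We apply these maps to densities that are far from the fitted family, and we need only equivariance and stability.

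Let $\mathcal N$ be the set of measures $\nu$ on $U$ that have a density at most $2b$, have $0$ in their support, and satisfy $\nu(B(u,r))\ge ar^d/2$ for every ball $B(u,r)\subset U$ centered in the support. For a signed measure $\nu$ put
$$\|\nu\|_*=\sup_{\gamma\in\mathbb N_0^d}2^{-|\gamma|}\Big|\int u^\gamma\,d\nu\Big|.$$

**Lemma 3.1 (stability).** *There are positive $\lambda,R,\epsilon_0,C$, depending only on $d,k,a,b$, with the following property. Let $\nu\in\mathcal N$, and let $\nu'$ be a finite measure carried by the support of $\nu$ with $\|\nu'-\nu\|_*\le\epsilon_0$. Then $\Theta(\nu')$ is defined, and*
$$\|\Theta(\nu')\|\le R,\qquad|\log\nu'(U)|\le R,\qquad\|\Theta(\nu')-\Theta(\nu)\|\le C\|\nu'-\nu\|_*.$$
*The same holds for $\Theta_S$ if the density of $\nu$ is at least $a/2$ on $S$ and zero elsewhere.*

**Proof:** Put $\epsilon=\|\nu'-\nu\|_*$. Since $a/2\le\nu(U)\le C$ and $|\nu'(U)-\nu(U)|\le\epsilon$, the bound on $\log\nu'(U)$ holds for small $\epsilon_0$.

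We start with two estimates. By compactness, the volume of $\{u\in U:|p(u)|\le t\|p\|\}$ tends to zero with $t$, uniformly over nonzero polynomials $p$ of degree at most $k+2$. As $\nu$ has bounded density and mass at least $a/2$, these polynomials satisfy
$$\int|p|\,d\nu\ge c\|p\|,\qquad\int p^2\,d\nu\ge c\|p\|^2.\tag{3.4}$$
Next, let $p$ and $\theta$ range over bounded sets of polynomials of bounded degree. By Cauchy's estimates, the Taylor coefficients of the entire function $pe^{-\theta}$ are at most $C4^{-|\gamma|}$ in modulus. Termwise integration gives
$$\Big|\int pe^{-\theta}\,d(\nu'-\nu)\Big|\le C\epsilon.\tag{3.5}$$

*The map $\Theta_S$.* We have $F_\nu(0)\le C$ and, by (3.4),
$$F_\nu(\theta)\ge\int_S\big(\tfrac a2e^{-\theta}+\theta\big)\ge\int_S|\theta|-C\ge c\|\theta\|-C.$$
Hence $F_\nu$ has a minimizer $\theta_0$ with $\|\theta_0\|\le C$. On the ball $\|\theta-\theta_0\|\le1$ its Hessian is bounded below, by (3.4). By (3.5), the gradient and the Hessian of $F_{\nu'}$ differ there from those of $F_\nu$ by at most $C\epsilon$. For small $\epsilon$, the convex function $F_{\nu'}$ therefore has a unique minimizer, at distance at most $C\epsilon$ from $\theta_0$.

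*The map $\Theta$.* By (3.4) we can choose $\lambda\le1/2$ such that the eigenvalues of $M(0,\nu)$ lie in $[2\lambda,1/(2\lambda)]$ for all $\nu\in\mathcal N$. We claim that
$$w(M(\theta,\nu'))>0\quad\text{implies}\quad\|\theta\|\le R.\tag{3.6}$$

Let $r\in(0,1)$ be a constant, specified below, and put $m_r=a(r/2)^d/8$. If $u_0$ is in the support of $\nu$ and $|u_0|\le1-r$, the function $(1-|u-u_0|/r)_+$ has $\nu$-integral at least $2m_r$. These functions lie in a fixed compact subset of $C(U)$, so finitely many polynomials approximate all of them to any given accuracy. For $\epsilon_0$ small enough, depending on $r$, we obtain $\nu'(B(u_0,r))\ge m_r$.

Suppose that $w(M(\theta,\nu'))>0$, and put $\tilde\nu=e^{-\theta}\nu'$. Its mass is a diagonal entry of $M(\theta,\nu')$, so $\lambda\le\tilde\nu(U)\le1/\lambda$. Let $t=\theta(u_0)$ be the minimum of $\theta$ over those points of the support of $\nu$ that have $|u|\le1-r$. Put $s=\|\theta-t\|$. We first bound $s$, and may assume $s>0$.

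The polynomial $\bar\theta=(\theta-t)/s$ has norm one. Hence it is Lipschitz on $U$ with a constant $C_1=C_1(d,k)\ge1$. The ball $B(u_0,r)$ shows that $m_re^{-t-C_1rs}\le1/\lambda$. Therefore
$$\tilde\nu\{\bar\theta>2C_1r\}\le\nu'(U)e^{-t-2C_1rs}\le\frac{\nu'(U)}{\lambda m_r}e^{-C_1rs}.$$

Now consider $p(u)=\bar\theta(u)(1-|u|^2)$. Its degree is at most $k+2$, its coefficient vector has length at least $c_1=c_1(d,k)>0$, and $|p|\le1$ on $U$. At a support point of $\nu$ with $\bar\theta\le2C_1r$ we have either $|u|>1-r$ or $\bar\theta\ge0$. In both cases $|p|\le2C_1r$. Thus
$$\lambda c_1^2\le\int p^2\,d\tilde\nu\le\frac{4C_1^2r^2}{\lambda}+\frac{\nu'(U)}{\lambda m_r}e^{-C_1rs}.$$
Choose $r$ so that the first term on the right is at most $\lambda c_1^2/2$. Then $s\le C$. Since $\nu'(U)$ and $\tilde\nu(U)$ are bounded above and below, also $|t|\le C$. This proves (3.6).

So for $\nu'$, and in particular for $\nu$, the integrals in (3.3) extend only over $\|\theta\|\le R$. The weight $w$ is Lipschitz. By (3.5), passing from $\nu$ to $\nu'$ changes both integrals by at most $C\epsilon$. The denominator for $\nu$ is at least $c$, because $w(M(0,\nu))\ge\lambda$ and $M(\cdot,\nu)$ is uniformly Lipschitz near $0$. After decreasing $\epsilon_0$, the assertions follow. $\Box$

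With these $\lambda$ and $R$, the *tilted potential* of class $j$ is
$$\hat\phi_{j,h}(x)=\exp\big(\Theta(\hat\nu_j)(0)\big),\quad\text{truncated to }\ \big[e^{-2R-1}\hat\nu_j(U),\ e^{2R+1}\hat\nu_j(U)\big].\tag{3.7}$$
If $\Theta(\hat\nu_j)$ is undefined, we set $\hat\phi_{j,h}(x)=\hat\nu_j(U)$. If the support is known and $\mu\ge a$ on it, $\Theta_S$ may replace $\Theta$ in all upper bounds below.

## 4 Rates of convergence to the Bayes risk

Put $\hat g_h=\log(\hat\phi_{1,h}/\hat\phi_{2,h})$, with $0/0=1$. Let $[\,\cdot\,]_K$ denote truncation to $[-K,K]$.

**Theorem 4.1 (log-odds).** *Let $K\ge1$ and $0<\beta\le k+1$. For every distribution in $\mathcal P_\beta$, every $x$ in the support of $X$, and all $0<h\le1$ and $t>0$,*
$$P\Big(\big|[\hat g_h(x)]_K-[g(x)]_K\big|>Ch^\beta+t\Big)\le C\exp(-c\,nh^dt^2).\tag{4.1}$$
*On $\mathcal P_\infty$ this holds without the term $Ch^\beta$, for all $h$ up to a constant $h_*\in(0,1]$. The constants may depend on $K$.*

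**Proof:** Put $N=nh^d$ and $\delta=e^{-K-4R-2}/8$. The truncated difference is at most $2K$. So it suffices to treat $t$ below a small constant and $h\le h_*$; the remaining values are covered by changing $c$ and $C$.

The polynomial $\eta_x$ is bounded by $1+H$ on the unit ball around $x$, so its coefficients are bounded. For small $h_*$, both $\eta$ and $\eta_x$ therefore stay within $\delta/2$ of $\eta(x)$ on the window $B(x,h)$.

First let $\eta(x)<\delta$. Put $m=h^{-d}P(|X-x|\le h)\ge a$. By Chernoff's bound we have $\hat\nu_1(U)\le3\delta m$ and $\hat\nu_2(U)\ge m/2$, except with probability $2e^{-cN}$. The truncation in (3.7) then gives
$$\hat g_h(x)\le\log(6\delta)+4R+2\le-K.$$
Also $g(x)\le-K$, so the difference in (4.1) vanishes. The case $\eta(x)>1-\delta$ is symmetric.

Now let $\delta\le\eta(x)\le1-\delta$. Expanding the logit of $\eta_x(x+hu)$ to degree $k$ yields $\pi\in\Pi$ with
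$$\pi(0)=g(x),\qquad\|\pi-\pi(0)\|\le Ch\le1,\qquad\sup_{u\in U}|g(x+hu)-\pi(u)|\le Ch^\beta.$$
On $\mathcal P_\infty$ we take $\pi(u)=g(x+hu)$, so that the last supremum is zero. Put
$$\pi_2=\log(1-\eta(x)),\qquad\pi_1=\pi_2+\pi,\qquad\nu_j'=e^{-\pi_j}\hat\nu_j.$$

Let $\nu$ have the density $\phi_2(x+hu)/(1-\eta(x))$ on $U$. This density is within a factor 2 of $\mu(x+hu)$, so $\nu\in\mathcal N$ by (D). Almost surely both $\nu_j'$ are carried by the support of $\nu$. Moreover,
$$E\nu_2'=\nu,\qquad E\nu_1'=e^{g(x+h\,\cdot)-\pi}\nu.$$
Hence $\|E\nu'_j-\nu\|_*\le Ch^\beta$, and this distance is zero on $\mathcal P_\infty$.

Each moment $\int u^\gamma d\nu_j'$ is a sum of $n$ independent terms. They are bounded by $C/N$, and their total variance is at most $C/N$. Bernstein's inequality gives, for $t\le1$,
$$P\big(\|\nu_j'-E\nu_j'\|_*>t\big)\le\min\Big\{1,\ \sum_\gamma2e^{-c2^{|\gamma|}Nt^2}\Big\}\le Ce^{-cNt^2}.$$

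Outside these two events Lemma 3.1 applies to $\nu_1'$ and $\nu_2'$. By equivariance, $\Theta(\hat\nu_j)=\pi_j+\Theta(\nu_j')$. The truncation in (3.7) is inactive, since
$$|\Theta(\hat\nu_j)(0)-\log\hat\nu_j(U)|\le\|\Theta(\nu_j')\|+\|\pi_j-\pi_j(0)\|+|\log\nu_j'(U)|\le2R+1.$$
Consequently
$$\hat g_h(x)-g(x)=\Theta(\nu_1')(0)-\Theta(\nu_2')(0).$$
Both terms on the right are within $C(h^\beta+t)$ of $\Theta(\nu)(0)$, and within $Ct$ on $\mathcal P_\infty$. Rescaling $t$ completes the proof. $\Box$

**Theorem 4.2 (minimax rate).** *Let $h$ be of order $n^{-1/(2\beta+d)}$. Uniformly over the distributions in $\mathcal P_\beta$ that satisfy (M), the potential rule with $T_j=\hat\phi_{j,h}$ has excess risk at most*
$$C\,n^{-\beta(1+\alpha)/(2\beta+d)}.$$

**Proof:** Put $\epsilon=n^{-\beta/(2\beta+d)}$ and $\zeta=|2\eta-1|$. Note that $\zeta\le|[g]_1|$. If the rule differs from the Bayes rule at $x$, then $|[\hat g_h(x)]_1-[g(x)]_1|\ge\zeta(x)$. By Theorem 4.1 this has probability at most $C\exp(-c\zeta(x)^2/\epsilon^2)$.

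Split (2.2) over the sets $\{0<\zeta\le\epsilon\}$ and $\{2^{i-1}\epsilon<\zeta\le2^i\epsilon\}$, $i\ge1$. By (M), the total is at most
$$C\sum_{i\ge0}(2^i\epsilon)^{1+\alpha}e^{-c4^i}\le C\epsilon^{1+\alpha}.\qquad\Box$$

In the range of the lower bounds quoted in Section 2, no classifier improves on this order. In particular, no trained separator improves on the diagonal of the tilted plot.

Observe that $\hat\phi_{j,h}(x)$ need not be close to $\phi_j(x)$. Where both classes are present, it is close to the posterior probability of class $j$ times $\exp\Theta(\nu)(0)$. This common factor carries the irregularity of the densities. It moves the point of the pot-pot plot along a ray through the origin, and so never across the diagonal.

## 5 Bandwidth selection

The bandwidth in Theorem 4.2 depends on $\beta$. It can be selected by the classification error, as Pokotylo and Mosler (2016) do for kernel potentials. Compute the rules with $h=2^{-i}$, $0\le i\le\log_2n$, on one half of the sample, and keep the one with the fewest errors on the other half. By Hoeffding's inequality this adds $O(\sqrt{\log\log n/n})$ to the best excess risk; see Devroye et al. (1996, Chapter 8). The resulting classifier attains $n^{-\beta/(2\beta+d)}$ on every $\mathcal P_\beta$, $\beta\le k+1$.

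This selection uses both classes. We now determine what is possible without such a step. Write $\mathcal E_\beta$ for the supremum of the excess risk of a rule over $\mathcal P_\beta$, including $\beta=\infty$. Put
$$\varepsilon_\beta(\rho)=\rho+(n\rho)^{-\beta/(\beta+d)}.$$

**Theorem 5.1 (all potential rules).** *Every potential rule satisfies $\mathcal E_\infty\ge cn^{-1/2}$ and, for each $0<\beta\le k+1$,*
$$\mathcal E_\beta\ge c\,\varepsilon_\beta(\mathcal E_\infty).$$

**Proof:** We construct a closed chain of densities along which an accurate potential would have to increase at every step.

*Step 1: cycles.* Arrange an even number of real random variables in a cycle, and let them serve alternately as potentials of class 1 and class 2. Compare each with an independent copy of its successor by (2.1). Then in at least one comparison the successor loses with probability at least $1/4$.

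To see this, fix a median of each variable. If some successor has a smaller median than its predecessor, choose that pair. Otherwise all medians are equal, and we choose a pair whose successor belongs to class 2 and thus loses ties. With probability at least $1/4$, the successor is at most its median and the predecessor is at least its own. On this event the successor loses.

*Step 2: the densities.* Let $\psi$ be a $C^\infty$ function with support in the open unit cube such that $0\le\psi\le1$, $\int\psi\le1/8$, and $\psi=1$ on a smaller cube. Let $1/h$ be a multiple of 4. Divide $[0,1]^d$ into cells of side $h$, and let $\psi_i$ be the rescaled copy of $\psi$ on cell $i$. Put
$$\Delta=\kappa h^\beta,\qquad L=\big\lceil6\Delta\sqrt{nh^d}\,\big\rceil.$$
For $s\in\{0,\dots,2L\}$ and a vector $\xi$ with entries in $\{0,\dots,L\}$, define a density on $[0,1]^d$ by
$$f_{s,\xi}(x)=\frac1{Z_{s,\xi}}\exp\Big\{\frac\Delta L\Big(\frac{s\,x_1}4+\sum_i\xi_i\psi_i(x)\Big)\Big\}.$$

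Take the constant $\kappa$ small. Then these densities lie between $4/5$ and $5/4$, also for real parameters in the same ranges, and so the mean of $x_1$ is at most $5/8$. The derivatives of order $l\ge1$ of the exponent are $O(\kappa h^{\beta-l})$. Hence any two of the densities, with equal priors, form a member of $\mathcal P_\beta$. If they have the same $\xi$, they form a member of $\mathcal P_\infty$.

Let $G$ be the set of $x$ with $x_1\ge3/4$ and $\psi_i(x)=1$, where $i=i(x)$ is the cell of $x$. Its volume is a positive constant. We need three facts.

(a) On $G$ we have $\log(f_{s+1,\xi}/f_{s,\xi})\ge\Delta/(32L)$. Indeed, the derivative of $\log f_{s,\xi}(x)$ in $s$ is $\Delta/(4L)$ times the difference between $x_1$ and its mean.

(b) If $x\in G$, $\xi_{i(x)}=0$, $\xi'_{i(x)}=L$ and $s\le L$, then $\log(f_{s,\xi'}/f_{s+L,\xi})(x)\ge\Delta/2$. Indeed, the exponents differ by at least $3\Delta/4$. By monotonicity of $Z$ and Jensen's inequality,
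$$\log\frac{Z_{s,\xi'}}{Z_{s+L,\xi}}\le\log\frac{Z_{s,\xi'}}{Z_{s,0}}\le\frac54\,\Delta\int\psi\le\frac\Delta4.$$

(c) Changing one entry of $\xi$ by one changes the law of at most $n$ observations by at most $1/8$ in total variation. Indeed, the variance of $\psi_i$ is at most $5h^d/4$ throughout the exponential family. So the Kullback-Leibler divergence is at most $n(\Delta/L)^2h^d\le1/36$, and Pinsker's inequality applies.

*Step 3: errors on single problems.* Let class $j$ have density $f'$ and the other class density $f$, with equal priors. Let $e(x;f,f')$ be the probability that $x$ is not assigned to class $j$, summed over $j=1,2$. Where $\log(f'/f)\ge\tau>0$, such a decision contributes at least $(f'-f)/2\ge2\tau/5$ per unit volume to the excess risk. Thus (a) and (b) give
$$\int_Ge(x;f_{s,\xi},f_{s+1,\xi})\,dx\le\frac{CL\,\mathcal E_\infty}{\Delta},\tag{5.1}$$
$$\int_G\mathbf 1\{\xi_{i(x)}=0,\ \xi'_{i(x)}=L\}\,e(x;f_{s+L,\xi},f_{s,\xi'})\,dx\le\frac{C\,\mathcal E_\beta}{\Delta}.\tag{5.2}$$

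*Step 4: the chain.* Fix $x\in G$, $s\in\{0,\dots,L-1\}$, and two vectors $\xi,\xi'$. Write $\xi[t]$ for $\xi$ with entry $i(x)$ replaced by $t$. Consider the cycle of $2L+2$ densities
$$\begin{aligned}&f_{s,\xi[L]}\to f_{s+1,\xi[L-1]}\to\dots\to f_{s+L,\xi[0]}\\ \to\ &f_{s,\xi'[L]}\to f_{s+1,\xi'[L-1]}\to\dots\to f_{s+L,\xi'[0]}\to f_{s,\xi[L]}.\end{aligned}$$

Condition on $\omega$ and on the two class sizes. Their joint law is the same in all our problems, and given them the training classes are independent. Apply Step 1 to the potentials at $x$ of samples from the densities of the cycle.

If the arrow found there lies within one of the two rows, change entry $i(x)$ at its head to the value at its tail. By (c), the head still loses with probability at least $1/8$. Summing over the arrows and removing the conditioning, we obtain
$$\frac18\le\sum_{t=0}^{L-1}e\big(x;f_{s+t,\xi[L-t]},f_{s+t+1,\xi[L-t]}\big)+e\big(x;f_{s+L,\xi[0]},f_{s,\xi'[L]}\big)+(\xi\leftrightarrow\xi'),\tag{5.3}$$
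where the last symbol stands for the same terms with $\xi$ and $\xi'$ exchanged.

*Step 5: averaging.* Take $s$ uniform on $\{0,\dots,L-1\}$. Independently, draw all entries of $\xi$ and $\xi'$ from the equal mixture of the uniform laws on $\{0,L\}$ and on $\{0,\dots,L\}$. Each value then has probability at least $1/(4L)$, and the two extreme values have probability at least $1/4$.

Replacing $\xi$ by $\xi[L-t]$ amounts to conditioning on $\xi_{i(x)}=L-t$. These events are disjoint for different $t$. Hence the first sum in (5.3) has expectation at most
$$\frac1L\sum_{s'=0}^{2L-1}4L\;E\,e(x;f_{s',\xi},f_{s'+1,\xi}).$$
By (5.1), its integral over $G$ is at most $CL^2\mathcal E_\infty/\Delta$. In the same way, the second term contributes at most 16 times the bound (5.2). Thus $c\Delta\le\mathcal E_\beta+L^2\mathcal E_\infty$.

Since $L^2\le2+72\Delta^2nh^d$ and $\mathcal E_\infty\le\mathcal E_\beta$, there is a constant $c_2>0$ with
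$$c_2h^\beta\le\mathcal E_\beta+n\,h^{2\beta+d}\,\mathcal E_\infty\qquad\text{whenever }1/h\in4\mathbb N.\tag{5.4}$$
Take the largest such $h$ with $nh^{\beta+d}\mathcal E_\infty\le c_2/2$. This yields
$$\mathcal E_\beta\ge c\min\{1,(n\mathcal E_\infty)^{-\beta/(\beta+d)}\}.$$

Finally, take the uniform density on the cube and the density proportional to $\exp(\kappa n^{-1/2}x_1)$. Assign them to the two classes in either order. For small $\kappa$ both problems lie in $\mathcal P_\infty$, and by Pinsker's inequality their training samples have total variation distance at most $1/2$. On $\{x_1\ge3/4\}$ their Bayes decisions are opposite, and a wrong decision costs at least $cn^{-1/2}$ per unit volume. So $\mathcal E_\infty\ge cn^{-1/2}$, and the minimum with 1 can be dropped. Together with $\mathcal E_\beta\ge\mathcal E_\infty$, this proves the theorem. $\Box$

The bound is attained by combining tilted potentials of many bandwidths. Fix $\rho\in[n^{-1/2},1]$, and let $h_*$ be the constant for $\mathcal P_\infty$ in Theorem 4.1 with $K=1$. Put
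$$J=\lfloor\log_2(1/\rho)\rfloor+1,\qquad h_i=h_*\Big(\frac{2^{i-1}}{n\rho}\Big)^{1/d}\le h_*,\qquad i=1,\dots,J.$$
Let $\omega$ be uniform on $[0,1]$. Class $j$ computes the rounded values
$$A_{j,i}(x)=\big\lfloor2^i\log\hat\phi_{j,h_i}(x)+\omega\big\rfloor\in\mathbb Z\cup\{-\infty\}.$$

The *layered rule* compares the two vectors $(A_{j,1},\dots,A_{j,J})$ lexicographically. Narrow windows are read first and coarsely, and wider windows break the ties. Every countable totally ordered set has an order-preserving embedding into the positive reals. So the layered rule is a potential rule.

**Theorem 5.2 (layered rule).** *The layered rule satisfies $\mathcal E_\infty\le C\rho$ and, simultaneously for all $0<\beta\le k+1$,*
$$\mathcal E_\beta\le C\,\varepsilon_\beta(\rho).$$

**Proof:** Fix $x$ in the support with $z=[g(x)]_1>0$; negative values are treated alike. Put
$$D_i=[\hat g_{h_i}(x)]_1,\qquad Z_i=|D_i-z|,\qquad\sigma_i^2=\frac1{nh_i^d}=2h_*^{-d}\rho\,2^{-i}.$$

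Let $1\le l\le J$. A wrong decision requires either that $A_{1,i}<A_{2,i}$ for some $i\le l$, or that $A_{1,l}=A_{2,l}$. Given the data, the event $A_{1,i}<A_{2,i}$ has probability at most
$$2^i(-D_i)_+\le2^iZ_i\mathbf 1\{Z_i\ge z\}.$$
The tie implies $|D_l|\le2^{-l}$, hence $z\le2^{-l}+Z_l$. With $\varphi(y)=\min(zy,y^3/z)$ we get
$$z\,P(\text{wrong decision at }x)\le\sum_{i\le l}2^iE\varphi(Z_i)+2^{-l}+EZ_l.\tag{5.5}$$

By Theorem 4.1, $Z_i\le Ch_i^\beta+W_i$, where $W_i\ge0$, $EW_i\le C\sigma_i$ and $EW_i^3\le C\sigma_i^3$. The function $\varphi$ is increasing and satisfies $\varphi(y)\le y^2$. Therefore
$$E\varphi(Z_i)\le Ch_i^{2\beta}+C\sigma_i^2\min\Big(\frac z{\sigma_i},\frac{\sigma_i}z\Big).$$
The $\sigma_i$ form a geometric sequence, so the sum of the minima is bounded uniformly in $z$ and $l$. Further, $2^i\sigma_i^2\le C\rho$, $\sigma_l\le C(\rho+2^{-l})$ and $h_l^\beta\le2^{-l}+2^lh_l^{2\beta}$. Since $|2\eta(x)-1|\le z$, (2.2) and (5.5) give
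$$\mathcal E_\beta\le C\big(\rho+2^{-l}+2^lh_l^{2\beta}\big).$$

On $\mathcal P_\infty$ the last term is absent, and $l=J$ gives $C\rho$. For finite $\beta$, take the largest $l\le J$ with $2^l\le(n\rho)^{\beta/(\beta+d)}$. If there is none, the claim is trivial. Otherwise $h_l^\beta\le2^{-l}\le2\varepsilon_\beta(\rho)$, and the claim follows. $\Box$

Given any potential rule, put $\rho=\max(\mathcal E_\infty,n^{-1/2})$. By the two theorems, the layered rule with this $\rho$ is at least as good, up to constant factors, on all the models at once. Two cases show the trade-off.

- A potential rule with the parametric rate on $\mathcal P_\infty$ has at best the rate $n^{-\beta/(2\beta+2d)}$ on $\mathcal P_\beta$, as if the dimension were doubled. The layered rule with $\rho=n^{-1/2}$ attains this for all $\beta\le k+1$.
- A potential rule with the minimax rate $n^{-\beta/(2\beta+d)}$ on one $\mathcal P_\beta$ has no better rate on $\mathcal P_\infty$, and hence on no smoother model. So adaptation is impossible within the form (2.1).

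**Corollary 5.3 (density estimates).** *Suppose that $T_j$ estimates $\phi_j$ with expected $L_1$ error $O(n^{-\beta/(2\beta+d)})$, for $j=1,2$. Let this hold uniformly over the problems on $[0,1]^d$ with equal priors whose class densities lie between $4/5$ and $5/4$ and satisfy the Taylor bound of (S) on the cube. Then the rule (2.1) has $\mathcal E_\infty\ge cn^{-\beta/(2\beta+d)}$, where $c$ also depends on the constant in the $L_1$ bound.*

**Proof:** For small $\kappa$, the proof of Theorem 5.1 uses only such problems. On them the excess risk is at most the sum of the two $L_1$ errors. So the conclusion of that theorem holds with $Cn^{-\beta/(2\beta+d)}$ in place of $\mathcal E_\beta$. Solving for $\mathcal E_\infty$ gives the claim. $\Box$

Friedman (1997) and Pokotylo and Mosler (2016) remark that the estimates which classify best can be poor density estimates. The corollary shows that this conflict is not peculiar to kernels. Related trade-offs are known between bias and variance (Derumigny and Schmidt-Hieber, 2023) and between adaptation and communication (Szabó and van Zanten, 2020). Theorem 5.1 differs from these in that the $T_j$ need not estimate anything and may have unlimited precision. Step 1 of its proof is the classical bound for nontransitive random variables (Usiskin, 1964). Rounding with a shared random offset is borrowed from replicable algorithms (Impagliazzo et al., 2022).

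## 6 Additive log-odds

One aim of the pot-pot plot was to escape the curse of dimensionality. Over $\mathcal P_\beta$ no method can do so. But equivariant potentials can exploit structure in the ratio that neither density has.

Let $X\in[0,1]^d$. Divide $[0,1]$ into $m$ equal intervals. Let $V$ be the space of functions $\sum_{l=1}^d\theta_l(x_l)$, where each $\theta_l$ is a polynomial of degree at most $k$ on each interval. The *additive potential* of class $j$ is $\exp\hat\theta_j$, with
$$\hat\theta_j=\operatorname*{arg\,min}_{\theta\in V}\Big\{\frac1n\sum_{i:\,Y_i=j}e^{-\theta(X_i)}+\int_{[0,1]^d}\theta\Big\}.\tag{6.1}$$
If there is no unique minimizer, the potential is set to zero.

**Theorem 6.1 (additive log-odds).** *Let $a\le\phi_j\le b$ on $[0,1]^d$ for $j=1,2$. Let $g(x)=\sum_lg_l(x_l)$, where each $g_l$ satisfies the Taylor bound of (S) on $[0,1]$ with $1\le\beta\le k+1$. For $m=\lceil n^{1/(2\beta+1)}\rceil$, the rule that compares the additive potentials has excess risk at most $Cn^{-\beta/(2\beta+1)}$.*

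**Proof:** The function $\int(e^{-\theta}\phi_2+\theta)$ is coercive on $V$. Let $\theta^*=\sum_l\theta_l$ be its minimizer. Then
$$\int v\,e^{-\theta^*}\phi_2=\int v\qquad\text{for all }v\in V.\tag{6.2}$$

We first bound $\theta^*$ uniformly in $m$. On each interval $I$, the polynomial $\theta_l$ minimizes $\int_I(e^{-\theta}q_l+\theta)$, where
$$q_l(x_l)=\int\exp\Big(-\sum_{l'\ne l}\theta_{l'}(x_{l'})\Big)\phi_2(x)\prod_{l'\ne l}dx_{l'}.$$
Let $Z_l$ be the same integral without $\phi_2$. It does not depend on $x_l$, and $a\le q_l/Z_l\le b$. Rescale $I$ to $[-1,1]$ and apply (3.1) and Lemma 3.1 to $\Theta_S$ in dimension one. This gives $|\theta_l-\log Z_l|\le C$ on all of $[0,1]$. So $\theta^*$ has bounded oscillation, and (6.2) with $v=1$ yields $\|\theta^*\|_\infty\le C$.

By piecewise Taylor expansion there is $\pi\in V$ with $\|g-\pi\|_\infty\le Cm^{-\beta}$. Put $\theta_2^*=\theta^*$ and $\theta_1^*=\theta^*+\pi$. Both are bounded, since $|g|\le\log(b/a)$. Define
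$$\nu_j'=\frac1n\sum_{i:\,Y_i=j}e^{-\theta_j^*(X_i)}\delta_{X_i},\qquad\ell_j(v)=\int v\,d\nu_j'-\int v.$$
The mean of $\nu_j'$ has a density that is bounded above and below and differs from $e^{-\theta^*}\phi_2$ by at most $Cm^{-\beta}$.

Equip $V$ with the $L_2$ norm of Lebesgue measure. Its dimension is at most $Cm$. Centered components in different coordinates are orthogonal, so $\|v\|_\infty\le C\sqrt m\,\|v\|_2$ on $V$. Thus an orthonormal basis $(v_i)$ satisfies $\sum_iv_i^2\le Cm$. Let $\Gamma_j$ be the Gram matrix of this basis under $\nu_j'$. Computing variances and using (6.2), we find
$$E\|\ell_j\|^2\le C\Big(m^{-2\beta}+\frac mn\Big)\le Cm^{-2\beta},\qquad E\|\Gamma_j-E\Gamma_j\|_F^2\le\frac{Cm^2}n\le Cm^{1-2\beta}.$$

Let $c_3>0$ be a small constant. By Markov's inequality, outside an event of probability at most $Cm^{1-2\beta}\le Cm^{-\beta}$, both classes satisfy
$$\|\ell_j\|\le c_3/\sqrt m,\qquad\int v^2d\nu_j'\ge c\|v\|_2^2\quad\text{for all }v\in V.$$
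Then the criterion in (6.1) is strictly convex. Its increase from $\theta_j^*$ to $\theta_j^*+v$ is
$$\int(e^{-v}-1+v)\,d\nu_j'-\ell_j(v)\ge c\|v\|_2^2-\|\ell_j\|\,\|v\|_2,$$
provided $C\sqrt m\,\|v\|_2\le1$. For small $c_3$ the right side is positive on the boundary of this ball. So the minimizer exists, and $\|\hat\theta_j-\theta_j^*\|_2\le C\|\ell_j\|$. It follows that
$$\|\hat\theta_1-\hat\theta_2-g\|_2\le C\big(m^{-\beta}+\|\ell_1\|+\|\ell_2\|\big).$$

At a wrongly classified point, $|2\eta-1|\le|g|\le|\hat\theta_1-\hat\theta_2-g|$. Since $\mu\le2b$, taking expectations in (2.2) and adding the exceptional event gives the bound $Cm^{-\beta}$. $\Box$

This is the rate that Stone (1986) obtains for additive logistic regression on the pooled data. Like a naive Bayes estimate, the additive potential is a product of univariate factors computed from one class. Its factors, however, are those which must be divided out to make the marginals uniform, as in the standardization of contingency tables (Mosteller, 1968). For this reason the attributes need not be independent.

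## 7 Conclusion

Under conditions (D) and (S) with known smoothness, two classes can be reduced separately to one number each without losing the minimax rate. The potentials need not estimate the densities. It suffices that they are stable and tilt equivariant, for then their bias cancels on the diagonal of the pot-pot plot.

With unknown smoothness, separate treatment has a polynomial cost, which $\varepsilon_\beta(\rho)$ describes up to constants. This distinguishes the two joint steps of the pot-pot procedure. As far as worst-case rates are concerned, the trained separator can be dropped once tilted potentials are used. Some joint step remains necessary for adaptation, and the choice of a single bandwidth is enough.

The results concern rates. Their constants depend on the dimension, the constants $\lambda$ and $R$ in the estimator depend on $a$ and $b$, and we have not studied finite-sample behavior. The form of the trade-off under a margin condition remains open, as does the extension to data on lower-dimensional sets.
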